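# Component estimation in flexible varying coefficient models: a dimension-free bound with optimal exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lee, Mammen and Park (2012) showed that, in the flexible generalized varying coefficient model, an $L_2$ rate for the regression function passes to its univariate components. They fixed the number of covariates and assumed that their law is comparable to a product measure. We remove both restrictions. Let $\Lambda$ be the concurvity constant of purely additive models, maximized over the conditional laws of the design. For every estimator and any number of covariates, the total squared error of the components is at most a constant times $\Lambda^4$ times that of the regression function. We prove that the exponent 4 is optimal. The dependence need not be weak, and under a local regularity condition a bound on $\Lambda$ is necessary as well as sufficient for stability under all conditional designs. We also treat least squares estimation with a growing number of components, and interactions of any order.

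## 1. Introduction

The varying coefficient model of Hastie and Tibshirani (1993) was extended by Lee, Mammen and Park (2012), henceforth LMP, so that a covariate may enter many terms, both as a multiplier and as the argument of a coefficient function. Let $\mathbf X=(X_1,\dots,X_D)$ have law $P$ and marginals $P_j$, and put $\mu=\prod_jP_j$. We write $P_{-S}$ for the law of the coordinates outside $S$. The multipliers are $X_0\equiv1$ and $X_1,\dots,X_d$, the latter with finite positive variances. For index sets $I_j\subset\{1,\dots,D\}\setminus\{j\}$, let $\mathcal C=\bigcup_{j=0}^dI_j$ and $\mathcal C_0=\mathcal C\cap\{1,\dots,d\}$. With a link $g$, the model for $m(\mathbf x)=E(Y\mid\mathbf X=\mathbf x)$ is $g(m)=F$, where

$$F(\mathbf x)=\sum_{j=0}^d\alpha_jx_j+\sum_{j<k;\ j,k\in\mathcal C_0}\alpha_{jk}x_jx_k+\sum_{j=0}^dx_j\sum_{k\in I_j}f_{jk}(x_k)\tag{1.1}$$

and $f_{jk}\in L_2(P_k)$. Each $X_k$ with $k\in\mathcal C$ has a density $p_k$. The components are normalized with weight functions $w_k$:

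$$\int f_{jk}w_k=0\ \text{ for all }j,k,\qquad\int x_kf_{jk}w_k=0\ \text{ for }j\in\mathcal C_0\cup\{0\},\ k\in\mathcal C_0.\tag{1.2}$$

These are the constraints of LMP, except that we impose the second one also for $j=0$. Without it, the linear part of $f_{0k}$ cannot be separated from $\alpha_kx_k$.

Theorem 1 of LMP states that an $L_2(P)$ rate for $g(\hat m)$ is inherited by each $\hat f_{jk}$. Their assumption (A0) requires $c\mu\le P\le C\mu$, and their proof replaces $P$ by $\mu$. The cost of that step is typically exponential in $D$, even when the covariates form a Markov chain with a transition density close to one. The theorem is therefore confined to fixed $D$.

In this paper we show that the problem reduces, in every dimension, to the corresponding problem for *additive* functions under the conditional laws of $\mathbf X$. If the additive problem has constant $\Lambda$, then model (1.1) has a constant of order $\Lambda^4$ (Theorem 1). One might expect $\Lambda^2$, with one factor for each variable of an interaction. We construct designs showing that no exponent below 4 is possible (Theorem 2).

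Earlier inequalities of this kind include those of Stone (1985, 1994) and Chastaing, Gamboa and Prieur (2012), whose constants are exponential in the number of components, and that of Xue and Yang (2006) for two separate groups of covariates. Il Idrissi et al. (2023) and Ferrere et al. (2026) study functional ANOVA under dependence in fixed dimension. For additive models, dimension-free bounds were obtained by Guo and Zhang (2022) for Gaussian copulas, and by Ferrere, Gamboa and Loubes (2026) under joint density bounds that are uniform in $D$. Lower bounds for second moments of polynomials are known for special families of laws; see Glazer and Mikulincer (2022) and Daskalakis, Kandiros and Yao (2025). We know of no earlier reduction of the interaction problem to the additive one.

Conditions on all conditional laws are familiar from spectral independence [Anari, Liu and Oveis Gharan (2020); see also Chandrasekaran et al. (2026)]. Those conditions bound variances from above and express weak dependence, whereas ours bounds them from below. Conditioning on all but a sparse random set of coordinates was used for Ising models by Dagan et al. (2021). We combine that device with a random reweighting which makes $F$ exactly additive in the remaining coordinates.

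## 2. Stability of the component functions

Let $\Lambda=\Lambda(P)\in[1,\infty]$ be the smallest constant such that

$$\sum_{j\in A}\operatorname{var}h_j(X_j)\le\Lambda\operatorname{var}\Big(\sum_{j\in A}h_j(X_j)\,\Big|\,\mathbf X_{A^c}\Big)\quad\text{a.s.}\tag{2.1}$$

for all $A\subset\{1,\dots,D\}$ and all bounded $h_j$. By separability, the null set may be chosen independently of the $h_j$. By truncation, (2.1) extends to functions that are square integrable under both the marginal and the conditional law. When $A^c$ is empty, (2.1) is the usual bound on concurvity [Donnell, Buja and Stuetzle (1994)]. Note that $\Lambda$ does not involve the structure of (1.1). Our assumptions are as follows.

**(B1)** $\Lambda<\infty$.

**(B2)** For some $B\ge1$, $E[(X_j-EX_j)^2\mid X_k]\le B\operatorname{var}X_j$ for $1\le j\le d$ and $k\in\mathcal C\setminus\{j\}$.

**(B3)** For some $b\ge1$ and $c_k>0$, $c_kp_k\le w_k\le b\,c_kp_k$ for $k\in\mathcal C$.

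All three follow from (A0); see Section 3. We measure a tuple $\mathbf f=(f_{jk})$ by

$$\|\mathbf f\|_*^2=\sum_{j=0}^d\sum_{k\in I_j}s_{jk}\int f_{jk}^2\,dP_k,$$

where

$$s_{jk}=\operatorname{var}X_j\quad(j\ge1),\qquad s_{0k}=\Big(1+\sum_{j\ge1:\,k\in I_j}\frac{(EX_j)^2}{\operatorname{var}X_j}\Big)^{-1}.$$

These factors account for the location and scale of the multipliers. They all equal one if the multipliers are standardized.

**Theorem 1.** *Under (B1)–(B3), every $F$ of the form (1.1) with (1.2) satisfies*

$$\|\mathbf f\|_*^2\le16\,bB\,\Lambda^4\operatorname{var}F(\mathbf X).\tag{2.2}$$

*In particular, let $g(\hat m)$ and $g(m)$ have this form, and suppose that $\int[g(\hat m)-g(m)]^2dP=O_p(\kappa_n^2)$. Then*

$$\|\hat{\mathbf f}-\mathbf f\|_*^2=O_p(bB\Lambda^4\kappa_n^2).$$

*Here $D$, the index sets and $P$ may depend on $n$ in any way.*

For fixed $D$ under (A0), this gives the theorem of LMP. In general it bounds the sum of up to order $D^2$ component errors with no factor depending on $D$. The next result shows that the power of $\Lambda$ is correct.

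**Theorem 2.** *There are absolute constants $c,C>0$ with the following property. For every large integer $L$ there are a design on $[0,1]^D$, with $D=d=L^3$, that satisfies (A0) with $b=1$ and $B\le C$, and a function $F$ of the form (1.1) with (1.2), such that*

$$\Lambda\le CL(\log L)^{26},\qquad\operatorname{var}F(\mathbf X)\le C(\log L)^{12},\qquad\|\mathbf f\|_*^2\ge cL^4.$$

*Hence $\Lambda^4$ in (2.2) cannot be replaced by a constant multiple of $\Lambda^{4-\eta}$ for any $\eta>0$.*

The proof of Theorem 1 compares the variances of $F$ under $P$ and $\mu$. The latter is the sum of the squared norms of the orthogonalized components. For this comparison, (2.1) is also necessary. Given a design $P'$ with product of marginals $\mu'$, let $K(P')$ be the smallest constant such that $\operatorname{var}_{\mu'}F\le K(P')\operatorname{var}_{P'}F$ in the full model

$$F=\sum_kf_{0k}(x_k)+\sum_{j\ne k}x_jf_{jk}(x_k).$$

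Let $K^*$ be the essential supremum of $K(P')$ over the conditional laws $P'$ of $\mathbf X_A$ given $\mathbf X_{A^c}$, and over all $A$.

**Corollary 1.** *Suppose that $d=D$ and that $\delta P_j\otimes P_{-j}\le P\le\delta^{-1}P_j\otimes P_{-j}$ for every $j$. Then*

$$\delta\Lambda\le K^*\le4\delta^{-6}\Lambda^4.$$

*Thus, over any family of designs with a common $\delta>0$, $K^*$ is bounded if and only if $\Lambda$ is bounded.*

**Remark 1.** The conditioning in (2.1) cannot be dropped. Let $\phi(z)=\operatorname{sign}(z-1/2)$ and $F=\sum_{j\le d}x_j\phi(z_j)$. Give $\{-1,1\}^d\times[0,1]^d$ the density proportional to $e^{-|F|}$ with respect to the uniform law. By symmetry the $2d$ covariates are pairwise independent, so there is no unconditional concurvity. However, $\|\mathbf f\|_*^2=d$, while $P(F=k)\le e^{1-|k|}$ shows that $\operatorname{var}F$ is bounded.

## 3. Bounds on the concurvity constant

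For $j\ne k$, let $\gamma_{jk}$ be the essential supremum of the maximal correlation of $X_j$ and $X_k$ given all other covariates. Let $\Gamma=(\gamma_{jk})$, with zero diagonal, and let $\|\Gamma\|$ be its spectral norm. Let $\rho$ be the essential supremum of the maximal correlation of $\mathbf X_S$ and $\mathbf X_T$ given all other covariates, over all disjoint sets $S,T$.

**Proposition 1.**

*(i) If $c\mu\le P\le C\mu$, then $\Lambda\le C/c$, and (B2) holds with $B=C$.*

*(ii) If $P\ge\delta P_j\otimes P_{-j}$ for every $j$, then*

$$\Lambda\le\frac1\delta\min\Big\{1+\|\Gamma\|,\ \frac{1+\rho}{1-\rho}\Big\}\le\frac D\delta.$$

*(iii) If the covariates are independent given a latent variable, with conditional laws at least $\delta P_j$, then $\Lambda\le1/\delta$.*

As an example, let $P$ have density proportional to $\exp\sum_{j<k}\phi_{jk}(x_j,x_k)$ with respect to a product measure, where $\max_j\sum_k\|\phi_{jk}\|_\infty\le J$. The density of $P$ with respect to $P_j\otimes P_{-j}$ lies in $[e^{-4J},e^{4J}]$. The law of $(X_j,X_k)$ given the rest is at least $e^{-4\|\phi_{jk}\|_\infty}$ times the product of its marginals, so $\gamma_{jk}\le4\|\phi_{jk}\|_\infty$. Hence $\Lambda\le(1+4J)e^{4J}$, and we may take $B=e^{4J}$. Since $J$ is arbitrary, designs with long-range order are included.

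Assumption (B1) is weaker than (A0) even for fixed $D$. The equal mixture of the uniform laws on $[0,1]^2$ and on its diagonal has no density, but $\Lambda\le4$ by (ii).

Dependent Gaussian copulas are not covered, so the additive result of Guo and Zhang (2022) is not contained in ours. For these designs a bound like (2.2) is false in general. With uniform marginals, $\operatorname{var}(X_1\mid X_2=z)\to0$ as $z\to0$, and one may take $F=(x_1-E[X_1\mid X_2=x_2])f(x_2)$ with $f$ concentrated near zero.

## 4. Estimation with many components

Let $(\mathbf X^i,Y^i)$, $1\le i\le n$, be i.i.d. Let $N=\sum_j|I_j|$, and let $N_0$ be the number of parameters $\alpha$ in (1.1). Fix an integer $l\ge1$ and a constant $M$. Let $\mathcal F_n$ consist of the functions (1.1) that satisfy (1.2), $\sup|F|\le M$ and $\int(f_{jk}^{(l)})^2\le M$ for all $j,k$. Let $\hat F$ minimize $\sum_i\{Y^i-g^{-1}(F(\mathbf X^i))\}^2$ over $\mathcal F_n$.

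**Corollary 2.** *Suppose that $g(m)\in\mathcal F_n$ and that the following hold uniformly in $n$.*

- *The quantities $\Lambda$, $B$, $b$, $\operatorname{var}(Y\mid\mathbf X)$ and the multipliers are bounded, and the $s_{jk}$ are bounded away from zero.*
- *Each $p_k$ is supported on an interval of length one, where it is bounded away from zero and infinity.*
- *The derivative of $g^{-1}$ is bounded away from zero and infinity on $[-M,M]$.*

*Then*

$$\|\hat{\mathbf f}-\mathbf f\|_*^2=O_p\big(Nn^{-2l/(2l+1)}+N_0/n\big).$$

Thus, in the full model, the average squared error of the components has the one-dimensional rate for any growth of $D$. Only two moments of the errors are needed.

## 5. Extension to higher-order interactions

Terms such as $x_if(x_j,x_k)$ or $x_ix_jf(x_k)$ lead to functions of higher interaction order. Let $F=\sum_{|S|\le q}F_S(\mathbf x_S)$ be the Hoeffding decomposition of such a function in $L_2(\mu)$, so that $F_S$ has $P_j$-mean zero in each $x_j$ with $j\in S$. Call a nonempty set $S$ maximal if $F_T=0$ for all $T\supsetneq S$.

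**Theorem 3.** *Assume (B1), and that $P\le\beta P_j\otimes P_{-j}$ for every $j$. Then*

$$\sum_{S\ \mathrm{maximal}}\int F_S^2\,d\mu\le C(q,\beta)\,\Lambda^{q^2}\operatorname{var}F(\mathbf X),$$

*where $C(q,\beta)$ does not depend on $D$.*

We do not know whether the exponent $q^2$ is optimal for $q\ge3$.

## Appendix: Technical details

### A.1. Proof of Theorem 1

The main step is the following lemma. We write $\|\cdot\|$ for the norm of $L_2(\mu)$.

**Lemma 1.** *Let $F=F_0+\sum_jF_j(x_j)+\sum_{j<k}F_{jk}(x_j,x_k)$, where $F_0$ is constant and the other terms lie in $L_2(\mu)$ and have $P_j$-mean zero in each of their arguments $x_j$. Suppose that $\int F_{jk}^2dP\le\beta\|F_{jk}\|^2$ for all $j<k$, with $\beta\ge1$. Then*

$$\operatorname{var}_\mu F\le4\beta\Lambda^4\operatorname{var}_PF.$$

*Proof.* Put $a_1=\sum_j\|F_j\|^2$ and $a_2=\sum_{j<k}\|F_{jk}\|^2$, so that $\operatorname{var}_\mu F=a_1+a_2$. Write $F_{kj}$ for the same term as $F_{jk}$, and let $D_j=F_j+\sum_{k\ne j}F_{jk}$.

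For fixed $x_j$, the function $\sum_kF_{jk}(x_j,\cdot)$ is additive and has mean zero under $P$. Applying (2.1) with $A^c=\varnothing$ gives

$$e_1:=\sum_j\int D_j^2\,d(P_j\otimes P_{-j})\ge a_1+2a_2/\Lambda.\tag{A.1}$$

Let $A$ contain each index independently with probability $\varepsilon\le1/2$. Put $t_j=1\{j\notin A\}/(1-\varepsilon)$ and $r_j=t_j-1$. The $r_j$ are independent, with mean zero and variance $v=\varepsilon/(1-\varepsilon)\le2\varepsilon$. Define

$$G=F-E_PF-\sum_{j<k}r_jr_kF_{jk}.$$

The products $r_jr_k$ are centered and uncorrelated, so

$$E_A\int G^2dP=\operatorname{var}_PF+v^2\sum_{j<k}\int F_{jk}^2dP\le\operatorname{var}_PF+4\varepsilon^2\beta a_2.\tag{A.2}$$

Since $r_j=-1$ on $A$, every interaction between two coordinates in $A$ cancels from $G$. Thus $G$ is a function of $\mathbf x_{A^c}$ plus $\sum_{j\in A}h_j$, where

$$h_j=F_j+\sum_{k\ne j}t_kF_{jk}.$$

The function $h_j$ depends only on $(x_j,\mathbf x_{A^c})$ and has $P_j$-mean zero in $x_j$. By (2.1),

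$$\int G^2dP\ge E_P\operatorname{var}(G\mid\mathbf X_{A^c})\ge\Lambda^{-1}\sum_{j\in A}\int h_j^2\,d(P_j\otimes P_{-j}).$$

Now $h_j$ is independent of the event $\{j\in A\}$, and $E_Ah_j=D_j$. Jensen's inequality therefore gives

$$E_A\int G^2dP\ge\varepsilon e_1/\Lambda.\tag{A.3}$$

Take $\varepsilon=1/(4\beta\Lambda^2)$, so that $4\varepsilon^2\beta=\varepsilon/\Lambda^2$. Combining (A.1)–(A.3), we get $\varepsilon a_1/\Lambda+\varepsilon a_2/\Lambda^2\le\operatorname{var}_PF$. The lemma follows because $\Lambda\ge1$. ∎

To prove the theorem, let $\mathcal N_{jk}$ be the space of affine functions if both constraints in (1.2) apply to $f_{jk}$, and the space of constants otherwise. Let $f^\circ_{jk}$ be the residual of $f_{jk}$ after projection on $\mathcal N_{jk}$ in $L_2(P_k)$. Then $F$ has the form (1.1) with components $f^\circ_{jk}$ and new parameters, again denoted by $\alpha$. By (1.2), $\int f_{jk}^2w_k\le\int(f^\circ_{jk})^2w_k$. Hence (B3) gives $\|\mathbf f\|_*^2\le b\|\mathbf f^\circ\|_*^2$.

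Put $z_j=x_j-EX_j$, and read absent terms as zero. The terms of $F$ in Lemma 1 are

$$F_{jk}=z_j\{f^\circ_{jk}(x_k)+\alpha_{jk}z_k\}+z_kf^\circ_{kj}(x_j),\qquad F_k=f^\circ_{0k}+\sum_{j\ge1}(EX_j)f^\circ_{jk}+\tilde\alpha_kz_k,$$

with constants $\tilde\alpha_k$ that vanish for $k>d$.

Both summands of $F_{jk}$ can be present only if $j,k\in\mathcal C_0$, and then they are orthogonal in $L_2(\mu)$. So (B2) gives $\int F_{jk}^2dP\le2B\|F_{jk}\|^2$. The orthogonality of $f^\circ_{jk}$ to $\mathcal N_{jk}$ also gives

$$\sum_{j\ge1}\sum_{k\in I_j}s_{jk}\|f^\circ_{jk}\|^2\le a_2.$$

Since $f^\circ_{0k}$ is orthogonal to $\tilde\alpha_kz_k$, we have $\|f^\circ_{0k}\|\le\|F_k\|+\sum_{j\ge1}|EX_j|\,\|f^\circ_{jk}\|$. By the Cauchy–Schwarz inequality,

$$s_{0k}\|f^\circ_{0k}\|^2\le\|F_k\|^2+\sum_{j\ge1}s_{jk}\|f^\circ_{jk}\|^2.$$

Therefore $\|\mathbf f^\circ\|_*^2\le a_1+2a_2\le2\operatorname{var}_\mu F$. Lemma 1 with $\beta=2B$ proves (2.2). The second assertion is (2.2) applied to $g(\hat m)-g(m)$. ∎

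### A.2. Proof of Theorem 2

Throughout, $L$ is large, $\lambda=\lceil(\log L)^2\rceil$, and $c,C$ are positive absolute constants that may change from line to line. We build a discrete design, bound its constant $\Lambda$ in Steps 2–5, and make it continuous in Step 6.

**Step 1: the design.** The sites are the elements of $\{1,\dots,L\}^3$. A *block* consists of the $L^2$ sites with a given first coordinate. A *cell* consists of the $L$ sites with given first two coordinates. Site $j$ carries a pair of signs $U_j=(\sigma_j,\tau_j)$. Put $a_{jj}=0$ and, for $j\ne k$,

$$a_{jk}=1\{j,k\text{ in the same cell}\}+L^{-1/2}\,1\{j,k\text{ in the same block}\}.$$

Define

$$\theta_j=\sum_ka_{jk}\tau_k,\qquad\theta_j'=\sum_ka_{jk}\sigma_k,\qquad H=\sum_j\sigma_j\theta_j,\qquad\Theta=\max_j\max(|\theta_j|,|\theta_j'|).$$

Let $Q$ be the law proportional to $\prod_{\text{cells}}\exp(-|\sum\sigma_j|-|\sum\tau_j|)$, with the sums taken over the cell.

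Under $Q$, the cell sums are independent and symmetric, and each equals $k$ with probability at most $e^{1-|k|}$. Hence $E_Qe^{|\theta_j|/8}\le C$, and likewise for $\theta_j'$. It follows that $Q(\Theta\le\lambda)\ge1/2$. On this event $|H|\le L^3\lambda$, so there is a number $y$ with $|y|\le L^3\lambda$ and

$$Q(\Theta\le\lambda,\ |H-y|\le1)\ge L^{-4}.$$

Define $P$ by

$$dP\propto e^{-V}dQ,\qquad V=\min\{\lambda,\ |H-y|/\lambda^2+\Theta/\lambda\}.$$

We have $E_Qe^{-V}\ge e^{-2}L^{-4}$ and $|H-y|\le3L^6$. Also $V=\lambda$ whenever $|H-y|\ge\lambda^3$. Therefore

$$\operatorname{var}_PH\le\lambda^6+9L^{16}e^{2-\lambda}\le2\lambda^6.\tag{A.4}$$

Changing one $U_j$ changes $\Theta$ by at most 4 and $H$ by at most $4\Theta$, with $\Theta$ evaluated at either configuration. Since $V<\lambda$ implies $\Theta<\lambda^2$, it changes $V$ by at most 8. It changes $\log Q$ by at most 4. Thus, under both $P$ and $Q$,

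$$\text{each value of }U_j\text{ has probability at least }p_0=e^{-12}/4\text{ given all other sites.}\tag{A.5}$$

Finally, $0\le V\le\lambda$ gives

$$P\le e^\lambda Q,\quad\text{also after conditioning both laws on the same event.}\tag{A.6}$$

**Step 2: a reduction.** We claim the following. Suppose that, for a common sign $\tau^*$,

$$c_j:=h_j(1,\tau^*)-h_j(-1,\tau^*)\in[1,2]\quad\text{for all }j\in A.$$

Then $h=\sum_{j\in A}h_j(U_j)$ satisfies, for every value of $U_{A^c}$,

$$\operatorname{var}_P(h\mid U_{A^c})\ge\frac{c|A|}{L\lambda^{12}}.\tag{A.7}$$

This claim implies $\Lambda\le CL\lambda^{13}$. To see this, take general $h_j$, and let $c_j$ be the largest increment of $h_j$ along an oriented edge of the square $\{-1,1\}^2$. Then $\operatorname{var}h_j\le c_j^2$. The sites with $c_j<L^{-2}\max_kc_k$ carry at most half of $\sum c_j^2$. Classify the others by their oriented edge and by the dyadic range of $c_j$. There are $O(\log L)$ classes, so one of them carries at least a fraction $1/\lambda$ of $\sum c_j^2$. Condition on all sites outside this class, which can only decrease the expected variance. After rescaling $h$, and if necessary changing its sign or exchanging $\sigma$ and $\tau$, we may apply (A.7).

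If $|A|\le L\lambda^{12}$, then (A.7) follows from (A.5) by conditioning on all sites but one. So assume $|A|>L\lambda^{12}$.

**Step 3: selection of sites.** We select $R$ disjoint subsets of $A$, called *units*, and a number $\gamma\le1$.

(a) Suppose that at least half of the sites of $A$ share their cell with another site of $A$. There are at least $|A|/(2L)$ such cells. In each block keep as many of them as possible, up to $\lfloor L/\lambda^3\rfloor$. From each kept cell take two sites of $A$ as a unit. Put $\gamma=1$.

(b) Otherwise, at least $|A|/2$ sites are the only site of $A$ in their cell. Classify the blocks dyadically by their number of such sites. This gives $R$ blocks, each with at least $\nu$ such sites, where $R\nu\ge|A|/\lambda$. From each of these blocks take $\nu$ such sites as a unit. Here $R,\nu\le L$, so $\nu\ge2$. Put $\gamma^2=\nu/L$.

In both cases $R\gamma^2\ge|A|/(4L\lambda^3)$. Fix arbitrary values at all sites outside the units. Until the end of Step 5, $P$ and $Q$ denote the resulting conditional laws. Distinct cells remain independent under $Q$.

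Choose one site in each unit, order these sites by $c_j$, and pair consecutive ones. Then

$$\sum_{\text{pairs }(j,k)}|c_j-c_k|\le1.\tag{A.8}$$

Form $\lambda^2$ groups of $M=\lfloor R/(2\lambda^2)\rfloor$ pairs, and regard all remaining sites as unpaired. We have

$$M\gamma^2\ge\frac{|A|}{16L\lambda^5}\ge\frac{\lambda^7}{16}.\tag{A.9}$$

**Step 4: reduction to independent signs.** Given the unpaired sites, the pairs are independent under $Q$, and each value of a pair has probability at least $p_0^2$. We may therefore generate each pair $(j,k)$ by drawing an independent type and an independent uniform sign $\xi$, as follows.

- Type 1, with probability $2p_0^2$: set $\tau_j=\tau_k=\tau^*$ and $\sigma_j=\sigma_k=\xi$.
- Type 2, with probability $2p_0^2$: set $\tau_j=\tau_k=\tau^*$ and $\sigma_j=-\sigma_k=\xi$.
- Type 3, otherwise: draw the pair from the remainder of its conditional law.

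Extend $P$ to this larger space by the same density with respect to $Q$. Let $\omega$ record the unpaired sites, the types, and the values of the pairs of type 3. Then $\omega$ determines every $\tau_j$ and $\theta_j$. Given $\omega$, the signs $\xi$ are independent and uniform under $Q$. Up to additive constants,

$$H=\sum_{\text{type 1}}(\theta_j+\theta_k)\xi+\sum_{\text{type 2}}(\theta_j-\theta_k)\xi,\qquad h=\sum_{\text{type 1}}\frac{c_j+c_k}2\,\xi+\sum_{\text{type 2}}\frac{c_j-c_k}2\,\xi.\tag{A.10}$$

For a small absolute constant $c_0$, call $\omega$ *good* if every group has at least $c_0M$ pairs of type 1, and at least $c_0M$ pairs of type 2 with $|\theta_j-\theta_k|\ge c_0\gamma$. We show that $Q(\omega\text{ is not good})\le e^{-c\lambda^2}$.

In case (b), $\theta_j$ is a constant plus $L^{-1/2}$ times the sum of the $\tau$'s at the other $\nu-1$ sites of its unit. These signs are independent, with variances at least $c$. Thus $E_Q(\theta_j-\theta_k)^2\ge c\gamma^2$, and the fourth moment of $\theta_j-\theta_k$ is at most $C$ times the square of the second. By the Paley–Zygmund inequality, $|\theta_j-\theta_k|\ge c\gamma$ with probability at least $c$. These events are independent across pairs and independent of the types. A Chernoff bound and (A.9) give the assertion.

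In case (a), let $j'$ be the other site in the unit of $j$. Then

$$\theta_j=\text{constant}+\tau_{j'}+L^{-1/2}(Z-\tau_j),$$

where $Z$ is the sum of the $\tau$'s over all units in the block of $j$. This $Z$ is a sum of at most $L/\lambda^3$ independent terms in $[-2,2]$. By Hoeffding's inequality, $|Z-E_QZ|\le\sqrt L/5$ in every block, except with probability $2Le^{-\lambda^3/200}$. Outside this event, every $\theta_j$ at a paired site is within $1/4$ of $\bar\theta_j+\tau_{j'}$, where $\bar\theta_j$ is nonrandom. The events $|\bar\theta_j+\tau_{j'}-\bar\theta_k-\tau_{k'}|\ge1$ have probability at least $c$, and are independent across pairs and of the types. A Chernoff bound again gives the assertion.

By (A.6), $P(\omega\text{ is good})\ge1/2$. In view of (A.9), the claim (A.7) will follow once we show that

$$\operatorname{var}_P(h\mid\omega)\ge cM\gamma^2/\lambda^7\quad\text{for every good }\omega.\tag{A.11}$$

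**Step 5: a reflection argument.** Fix a good $\omega$ and condition on it. If some $|\theta_j|\ge\lambda^2$, then $V\equiv\lambda$ and $P=Q$, so (A.10) gives $\operatorname{var}_Ph\ge c_0M$. We may thus assume that all coefficients of $H$ in (A.10) are at most $2\lambda^2$ in absolute value.

Let $r=\lfloor M\gamma^2/\lambda^5\rfloor$, so that $4\le r\le c_0M$. In group $i$ choose $r$ pairs of type 1, and let $S_i$ and $\Delta_i$ be their contributions to $h$ and $H$. Let $W_{i,0}=0,W_{i,1},W_{i,2},\dots$ be the partial sums of the contributions to $H$ of the pairs of type 2 in this group. Define

$$E_i=\{|S_i|\ge\sqrt r/2,\ \text{and }|\Delta_i+W_{i,t}|\le2\lambda^2\text{ for some }t\}.$$

By the Paley–Zygmund inequality, a linear combination of independent uniform signs is at least half its standard deviation in absolute value with probability at least $3/16$. Together with Chebyshev's inequality, this gives

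$$Q(|S_i|\ge\sqrt r/2,\ |\Delta_i|\le20\lambda^2\sqrt r)\ge3/16-1/100.$$

The walk $W_{i,\cdot}$ is independent of $(S_i,\Delta_i)$, and its final value has variance at least $c_0^3M\gamma^2\ge c_0^3\lambda^5r$. With probability at least $3/32$, it therefore ends beyond $20\lambda^2\sqrt r$ in a prescribed direction. Its steps are at most $2\lambda^2$, so it cannot pass $-\Delta_i$ without coming within $2\lambda^2$ of it. Hence $Q(E_i)\ge1/100$. The events $E_i$ are independent under $Q$.

On $E_i$, let $t$ be the first index in its definition. Let $T_i$ reverse the signs of the $r$ chosen pairs and of the first $t$ pairs of type 2 in the group. This negates $S_i$, and it negates $\Delta_i+W_{i,u}$ for all $u\le t$. As in the classical reflection principle, $T_i$ is thus an involution of $E_i$, and it preserves $Q$. By (A.8) and (A.10),

$$|H\circ T_i-H|\le4\lambda^2,\qquad|h\circ T_i-h|\ge\sqrt r-1\ge\sqrt r/2.\tag{A.12}$$

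It remains to control $\Theta$. The $\theta_j$ are fixed. Each $\theta_j'$ is affine in the signs $\xi$. Its squared coefficients sum to at most 10, because each cell has at most one paired site. Let $\mathcal B$ be the event that some $\theta_j'$ differs from its $Q$-mean by more than $\lambda$. Hoeffding's inequality gives $Q(\mathcal B)\le2L^3e^{-\lambda^2/20}$.

Let $E_i'=\{\xi\in E_i:\xi\notin\mathcal B,\ T_i\xi\notin\mathcal B\}$. On $E_i'$, the map $T_i$ changes $\Theta$ by at most $2\lambda$, and hence $V$ by at most 6. Moreover,

$$Q(\text{no }E_i'\text{ occurs})\le0.99^{\lambda^2}+(1+\lambda^2)Q(\mathcal B)\le e^{-c\lambda^2}.$$

By (A.6), there is an $i$ with $P(E_i')\ge1/(2\lambda^2)$. Put $\bar h=h-E_Ph$. Using (A.12), the injectivity of $T_i$, and $P(\xi)\le e^6P(T_i\xi)$ on $E_i'$, we obtain

$$\frac r4\,P(E_i')\le2\sum_{\xi\in E_i'}P(\xi)\{\bar h(\xi)^2+\bar h(T_i\xi)^2\}\le2(1+e^6)\operatorname{var}_Ph.$$

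This proves (A.11), and therefore $\Lambda\le CL\lambda^{13}$ for the discrete design.

**Step 6: continuous covariates.** Given $U$, draw $\zeta_j$ independently, uniform on $[0,1/2]$ if $\tau_j=-1$ and on $[1/2,1]$ if $\tau_j=1$. Put

$$X_j=(1+\sigma_j)/2-L^{-7}\sigma_j\zeta_j\in[0,1].$$

Then $X_j$ has a density and determines $U_j$; write $\tau_j=\tau(X_j)$. Take $w_j=p_j$. The density of the law of $\mathbf X$ with respect to $\mu$ takes finitely many positive values, so (A0) holds. By (A.5), $\operatorname{var}X_j\ge c$, so $B\le C$.

Split each $h_j(X_j)$ into $E[h_j(X_j)\mid U_j]$ and a residual. Given $U$, the residuals are independent and centered. By (A.5), the variance of each residual given $\mathbf X_{A^c}$, for $j\in A$, is at least $p_0$ times its unconditional variance. So the bound $\Lambda\le CL\lambda^{13}$ also holds for $\mathbf X$.

Finally, let $F=\sum_{j,k}a_{jk}(2x_j-1)\tau(x_k)$, which belongs to the full model. Since $|F-H|\le1$, (A.4) gives $\operatorname{var}F\le C\lambda^6$. For $j\ge1$, the normalized component $f_{jk}$ is $2a_{jk}$ times the residual of $\tau(X_k)$ after linear regression on $X_k$. By (A.5), the correlation of $\tau_k$ with $\sigma_k$, and hence with $X_k$, is bounded away from $\pm1$. The residual thus has variance at least $c$, and

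$$\|\mathbf f\|_*^2\ge c\sum_{j,k}a_{jk}^2\ge cL^3(L-1).\qquad∎$$

### A.3. Proof of Proposition 1

In (i), the conditional law of $\mathbf X_A$ is at least $(c/C)\prod_{j\in A}P_j$, and the law of $X_j$ given $X_k$ is at most $CP_j$. Both assertions follow. For (iii), condition in addition on the latent variable.

For (ii), fix $A$ and work conditionally on $\mathbf X_{A^c}$. Let $h=\sum_{j\in A}h_j$. For the bound involving $\Gamma$, we square the generator of the Gibbs sampler, a device used for spectral gaps by Boudou et al. (2006). Put

$$R_j=h-E(h\mid\mathbf X_{-j})=h_j-E(h_j\mid\mathbf X_{-j}),\qquad\mathcal E=\sum_{j\in A}ER_j^2.$$

Then $\mathcal E=\operatorname{cov}(h,\sum_jR_j)$ and $\mathcal E\ge\delta\sum_j\operatorname{var}_{P_j}h_j$.

Condition further on all coordinates except $j$ and $k$, and center $h_j$ and $h_k$. Let $T$ be the conditional expectation operator from centered functions of $X_k$ to centered functions of $X_j$, so that $\|T\|\le\gamma_{jk}$. Then $R_j=h_j-T^*h_j$ and $R_k=h_k-Th_k$, and

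$$E(R_jR_k)=-\big\langle(I-TT^*)^{1/2}h_j,\ T(I-T^*T)^{1/2}h_k\big\rangle\le\gamma_{jk}(ER_j^2\,ER_k^2)^{1/2}.$$

By the Cauchy–Schwarz inequality, the bound persists when the additional conditioning is removed. Hence $E(\sum_jR_j)^2\le(1+\|\Gamma\|)\mathcal E$, which gives $\mathcal E\le(1+\|\Gamma\|)\operatorname{var}h$. Also $\|\Gamma\|\le D-1$.

For the bound involving $\rho$, we use an argument of Bradley (1992). Split $A$ into two parts, and let $h'$ and $h''$ be the corresponding partial sums of $h$. Then

$$\operatorname{var}(h'-h'')\le\frac{1+\rho}{1-\rho}\operatorname{var}(h'+h'').$$

The average of the left side over all splittings is $\sum_j\operatorname{var}h_j$, which is at least $\delta\sum_j\operatorname{var}_{P_j}h_j$. ∎

### A.4. Proof of Corollaries 1 and 2

For Corollary 1, note that the law of $X_j$ given any set of other coordinates lies between $\delta P_j$ and $\delta^{-1}P_j$. So, for a conditional design $P'$, variances under $P_j'$ and $P_j$ agree up to a factor $1/\delta$. The full model contains all additive functions, whence $\Lambda\le K^*/\delta$. Conversely, $\Lambda(P')\le\Lambda/\delta$, and each bivariate marginal of $P'$ is at most $\delta^{-2}P_j'\otimes P_k'$. Lemma 1 with $\beta=\delta^{-2}$ gives the upper bound.

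For Corollary 2, we use the eigenbasis $(\psi_\nu)$ of the Sobolev seminorm on a unit interval [Utreras (1983)]. It is orthonormal in $L_2$, and $f=\sum_\nu\vartheta_\nu\psi_\nu$ satisfies $\int(f^{(l)})^2=\sum_\nu\rho_\nu\vartheta_\nu^2$, where $\rho_\nu\asymp(\nu-l)_+^{2l}$. Put

$$J=n^{1/(2l+1)},\qquad\pi_\nu=1+\rho_\nu J^{-2l},\qquad\kappa^2=(NJ+N_0)/n.$$

Then $\sum_\nu\pi_\nu^{-1}\le CJ$ and $NJ^{-2l}\le\kappa^2$.

For $u\ge\kappa$, let $\mathcal D_u$ be the set of differences $\Delta=F-g(m)$ with $F\in\mathcal F_n$ and $\int\Delta^2dP\le u^2$. By Theorem 1 and the smoothness bound, the coefficients of the components of $\Delta$ satisfy

$$\sum_{j,k,\nu}\pi_\nu\vartheta_{jk\nu}^2\le Cu^2.$$

Let $\Pi$ be the projection in $L_2(P)$ on the span of the $N_0$ parametric terms. Then

$$\Delta=\Pi\Delta+\sum_{j,k,\nu}\vartheta_{jk\nu}(I-\Pi)[x_j\psi_\nu(x_k)].$$

Let $\xi_i$ be independent uniform signs, and let $\zeta_i=1+|Y^i-m(\mathbf X^i)|$. Expand $\Pi\Delta$ in an orthonormal basis, and apply the Cauchy–Schwarz inequality to both parts of $\Delta$. Since $E(\zeta_i^2\mid\mathbf X^i)\le C$, we get

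$$E\sup_{\mathcal D_u}\Big|\frac1n\sum_i\xi_i\zeta_i\Delta(\mathbf X^i)\Big|\le\frac{Cu}{\sqrt n}\big(\sqrt{N_0}+\sqrt{NJ}\big)\le Cu\kappa.$$

The excess squared loss at observation $i$ is a $C\zeta_i$-Lipschitz function of $\Delta(\mathbf X^i)$ that vanishes at zero. Its mean is at least $c\int\Delta^2dP$. The contraction inequality [Ledoux and Talagrand (1991), Theorem 4.12] states that

$$E\sup_t\Big|\sum_i\xi_i\varphi_i(t_i)\Big|\le2E\sup_t\Big|\sum_i\xi_i\zeta_it_i\Big|$$

for $\zeta_i$-Lipschitz functions with $\varphi_i(0)=0$. With symmetrization, it bounds by $Cu\kappa$ the expected supremum over $\mathcal D_u$ of the centered empirical excess loss.

The empirical excess loss of $\hat F$ is nonpositive. By Markov's inequality, the $L_2(P)$ error of $\hat F$ therefore lies in $(u/2,u]$ with probability at most $C\kappa/u$. Summing over dyadic $u$ shows that this error is $O_p(\kappa)$. Theorem 1 completes the proof. ∎

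### A.5. Proof of Theorem 3

We may assume that $E_PF=0$. Put

$$D_S=\sum_{T\supset S}F_T,\qquad e_k=\sum_{|S|=k}\int D_S^2\,d(\mu_S\otimes P_{-S}),$$

where $\mu_S=\prod_{j\in S}P_j$. Thus $e_0=\operatorname{var}_PF$ and $e_k=0$ for $k>q$. With $A$, $t_j$, $r_j$ and $v$ as in Lemma 1, and with $t^S=\prod_{j\in S}t_j$, let

$$F_t=\sum_St^SF_S=\sum_Sr^SD_S,\qquad G=F_t-\sum_jr_j\frac{\partial F_t}{\partial t_j}=\sum_S(1-|S|)\,r^SD_S.$$

Since $t$ vanishes on $A$, both $F_t$ and its derivatives in $t_j$ for $j\notin A$ depend only on $\mathbf x_{A^c}$. For $j\in A$, the function $h_j=\partial F_t/\partial t_j$ depends only on $(x_j,\mathbf x_{A^c})$ and is centered in $x_j$. It does not involve $t_j$, and $E_Ah_j=D_{\{j\}}$. The proof of (A.3) applies and gives

$$\frac\varepsilon\Lambda\,e_1\le\sum_S(1-|S|)^2v^{|S|}\int D_S^2\,dP.\tag{A.13}$$

This inequality does not use $E_PF=0$.

Every marginal $P_{-S}$ satisfies the assumptions of the theorem with the same $\Lambda$ and $\beta$. By iteration, $P_{-S}\le\beta^{|T|}\mu_T\otimes P_{-(S\cup T)}$ for $T$ disjoint from $S$. Apply (A.13) to $D_S(\mathbf x_S,\cdot)$ under $P_{-S}$, integrate with respect to $\mu_S$, and sum over $|S|=k$. For some $C_1=C_1(q,\beta)\ge1$ and all $\varepsilon\le1/2$, this gives

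$$\frac\varepsilon\Lambda\,e_{k+1}\le e_k+C_1\sum_{i\ge2}\varepsilon^ie_{k+i}.\tag{A.14}$$

Define $K_{q-1}=2\Lambda$ and $K_k=8C_1\Lambda^2K_{k+1}$. We show by downward induction that $e_{k+1}\le K_ke_k$. For $k=q-1$, take $\varepsilon=1/2$ in (A.14). For smaller $k$, the induction hypothesis gives $e_{k+i}\le K_{k+1}^{i-1}e_{k+1}$. Take $\varepsilon=1/(4C_1\Lambda K_{k+1})$. The last term of (A.14) is then at most $\varepsilon e_{k+1}/(2\Lambda)$, so $e_{k+1}\le(2\Lambda/\varepsilon)e_k=K_ke_k$.

Since $1+3+\dots+(2q-1)=q^2$, we conclude that $\sum_{k=1}^qe_k\le C(q,\beta)\Lambda^{q^2}e_0$. For maximal $S$ we have $D_S=F_S$, and the theorem follows. ∎
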